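# A Telescoping Proof of the Regret Bound for Q-function Reuse in Tabular, Model-Free Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Reusing a $Q$-function from an earlier task can spare a reinforcement learning agent much of its exploration. Tkachuk, Subramanian and Taylor quantified this for $Q$-learning with UCB-Hoeffding: when all entries but one are initialized optimally and held fixed, the regret does not depend on the number of states or actions. Their proof expands the learned value into learning-rate weights, imports estimates on those weights, and applies a martingale inequality. We give a shorter proof that needs none of these steps. After clearing a denominator, the update rule telescopes. One use of the resulting identity gives optimism, and a second gives the regret bound. The only concentration result required is Hoeffding's inequality for unweighted sums of independent variables, and all constants are explicit.

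## 1 Introduction

A reinforcement learning (RL) agent gives up reward while it learns which actions are good, and its total regret measures this loss. Transfer learning tries to lower the loss using what was learned on a related task. In $Q$-function reuse, the object transferred is the table of action values.

Tkachuk, Subramanian and Taylor [9] studied an idealized transfer, called *Max-Optimal Initialization*, in which only one first-step entry of the table remains to be learned. They showed that $Q$-learning with UCB-Hoeffding then has regret $O(\sqrt{H^2T\iota'})$. Here $H$ is the horizon, $T$ is the total number of steps, and $\iota'$ is a logarithmic factor. Without transfer, the bound of Jin et al. [3] for $S$ states and $A$ actions is $O(\sqrt{H^4SAT\iota})$, with a similar factor $\iota$.

The only earlier proof of this result that we know of is the one in [9]. It specializes the analysis of [3], of which Rastogi et al. [7] give an expanded account. The update is first unrolled into weights $\alpha_i\prod_{j=i+1}^t(1-\alpha_j)$, and estimates on these weights are quoted from [3]. The Azuma–Hoeffding inequality is then applied to a weighted martingale indexed by stopping times. This bounds the error of the learned entry on both sides, and the upper bounds are summed over episodes. We address the following question:

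> Can the regret bound for Max-Optimal Initialization be obtained directly from the update rule, without unrolling it?

We show that it can. No weights or martingales appear in our proof, and we never bound the error of the learned entry from above. A single telescoping identity takes their place.

Several ingredients are standard. Drawing samples in advance, using optimism, and writing regret as a gap times a visit count all come from the analysis of UCB for bandits [1], [8, Chapter 1]. Relating a sum of iterates to the plain sum of the noise is familiar from averaged stochastic approximation [6]. Looking back to the last crossing of a level is a classical device for queueing recursions [4, 5]. Our contribution is to observe that, for this learning rate, Lemma 4.1 lets these ideas prove the whole theorem with no loss in $H$.

## 2 Preliminaries

The setting is that of [3, 9]. An episodic Markov decision process (MDP) has a finite state set $\mathcal S$, a finite action set $\mathcal A$, and a horizon $H\ge1$. Taking action $a$ in state $x$ at step $h\in[H]$ yields a deterministic reward $r_h(x,a)\in[0,1]$ and a next state drawn from $\mathbb P_h(\cdot\mid x,a)$. There are $K$ episodes, so $T=KH$. The initial states $x_1^k$ may be arbitrary.

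For a policy $\pi$, let $V_h^\pi(x)$ be the expected reward collected from step $h$ onward, starting in $x$. The optimal values satisfy

$$
Q_h^*(x,a)=r_h(x,a)+\mathbb E_{x'\sim\mathbb P_h(\cdot\mid x,a)}V_{h+1}^*(x'),\qquad V_h^*(x)=\max_a Q_h^*(x,a),\qquad V_{H+1}^*=0. \tag{1}
$$

In particular, $0\le V_h^*\le H-h+1$, and a policy that is greedy for $Q^*$ from step $h$ onward has $V_h^\pi=V_h^*$. Writing $\pi^k$ for the policy of episode $k$, the total regret is

$$
\mathrm{Regret}(K)=\sum_{k=1}^K\big[V_1^*(x_1^k)-V_1^{\pi^k}(x_1^k)\big].
$$

Logarithms are natural and empty sums are zero. We use one concentration inequality.

**Hoeffding's inequality** [2, Theorem 2]. *Let $X_1,\dots,X_n$ be independent with mean zero, each taking values in an interval of length $L\ge0$. For every $u>0$,*

$$
\Pr\big(|X_1+\dots+X_n|>L\sqrt{nu}\big)\le 2e^{-2u}.
$$

## 3 Results

We first recall the algorithm of [9]. Fix a state $\bar x$ and an action $\bar a$, written $x1$ and $a1$ there. A *visit* is an episode whose first state and action are $(\bar x,\bar a)$. The entry $Q_1(\bar x,\bar a)$ is updated at each visit, and every other entry stays at its optimal value. The learning rate and bonus are

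$$
\alpha_t=\frac{H+1}{H+t},\qquad b_t=c\sqrt{\frac{H^3\iota'}{t}},\qquad\text{where }\iota'=\log(K/p).
$$

**Algorithm 1** ($Q$-learning with UCB-Hoeffding and Max-Optimal Initialization [9]).

1. Set $Q\leftarrow Q^*$, except that $Q_1(\bar x,\bar a)\leftarrow H$. Set $t\leftarrow0$.
2. For each episode $k=1,\dots,K$:
   - At each step $h$, play an action $a_h^k$ maximizing $Q_h(x_h^k,\cdot)$, with ties broken arbitrarily.
   - If the episode is a visit, set $t\leftarrow t+1$ and
   $$Q_1(\bar x,\bar a)\leftarrow(1-\alpha_t)\,Q_1(\bar x,\bar a)+\alpha_t\big[r_1(\bar x,\bar a)+V_2^*(x_2^k)+b_t\big].$$

The target contains $V_2^*$ because the table is exact after the first step. The following is Theorem 1 of [9], with explicit constants.

**Theorem 1 (Hoeffding Max-Optimal).** *Fix any $c\ge1$. For every $p\in(0,1)$ and $K\ge1$, with probability at least $1-p$, Algorithm 1 satisfies*

$$
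\mathrm{Regret}(K)\le H+(2c+1)\sqrt{H^2T\iota'}.
$$

*In particular, for $c=1$ and $K\ge2$, the regret is at most $4\sqrt{H^2T\iota'}$ with this probability.*

The second statement follows from the first because $T\iota'\ge2\log2>1$ when $K\ge2$. For $K=1$, the term $H$ is likewise $O(\sqrt{H^2T\iota'})$ as long as $p$ is bounded away from $1$.

The same additive term arises in [9], where it is absorbed using $\sqrt{H^2T\iota'}\ge H$. No proof can remove it in the degenerate limit $K=1$, $p\to1$. Indeed, take $H=1$, one state, and two actions, with reward $0$ for $\bar a$ and $1/2$ for the other. The regret is then $1/2$, while $\iota'\to0$.

## 4 Proof for Q-learning with UCB-Hoeffding and Max-Optimal Initialization

Write $\mu=Q_1^*(\bar x,\bar a)$, $\Delta=V_1^*(\bar x)-\mu\in[0,H]$, and $L=H-1$.

Before the run, draw independent states $z_1,\dots,z_K$ from $\mathbb P_1(\cdot\mid\bar x,\bar a)$, and use $z_i$ as the next state at the $i$th visit. This does not change the law of the run. By (1), the variables

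$$
\xi_i=r_1(\bar x,\bar a)+V_2^*(z_i)-\mu
$$

have mean zero. They are independent and lie in an interval of length $L$. Define

$$
e_0=H-\mu,\qquad e_i=(1-\alpha_i)e_{i-1}+\alpha_i(\xi_i+b_i)\quad(1\le i\le K). \tag{2}
$$

After $i$ visits, the entry $Q_1(\bar x,\bar a)$ equals $\mu+e_i$.

Let $\mathcal E$ be the event that

$$
\Big|\sum_{i=s+1}^t\xi_i\Big|\le L\sqrt{(t-s)\iota'}\qquad\text{for all }0\le s\le t<K. \tag{3}
$$

By Hoeffding's inequality and a union bound over the pairs $s<t$, the event $\mathcal E$ fails with probability at most $\binom K2\cdot2(p/K)^2\le p$. The rest of the argument is deterministic.

### Proof Details

**Lemma 4.1 (Telescoping).** *For every real $\varepsilon$ and all $0\le s\le t\le K$,*

$$
t(e_t-\varepsilon)-s(e_s-\varepsilon)+H\sum_{i=s+1}^t(e_i-\varepsilon)=(H+1)\sum_{i=s+1}^t(\xi_i+b_i-\varepsilon). \tag{4}
$$

*Proof of Lemma 4.1.* Subtract $\varepsilon$ from both sides of the recursion in (2) and multiply by $H+i$. This gives

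$$
(H+i)(e_i-\varepsilon)=(i-1)(e_{i-1}-\varepsilon)+(H+1)(\xi_i+b_i-\varepsilon).
$$

Now sum over $s<i\le t$. ∎

Taking $\varepsilon$ to be half the bonus shows that the learned entry never falls below its true value.

**Lemma 4.2 (Optimism).** *On $\mathcal E$, we have $e_t\ge0$ for all $0\le t<K$.*

*Proof of Lemma 4.2.* Clearly $e_0\ge0$. For $t\ge1$, put $\varepsilon=b_t/2$. Let $s$ be the last index in $\{1,\dots,t\}$ with $e_s\ge\varepsilon$, or $s=0$ if there is none, and put $n=t-s$.

By this choice, the terms $-s(e_s-\varepsilon)$ and $H\sum_{i=s+1}^t(e_i-\varepsilon)$ in (4) are nonpositive. Also $b_i-\varepsilon\ge\varepsilon$ for $i\le t$. Hence (3) and (4) give

$$
t(e_t-\varepsilon)\ge(H+1)\big(n\varepsilon-L\sqrt{n\iota'}\big).
$$

Rearranging,

$$
\begin{aligned}
te_t&\ge b_t\,\frac{t+(H+1)n}{2}-(H+1)L\sqrt{n\iota'}\\
&\overset{①}{\ge} b_t\sqrt{t(H+1)n}-(H+1)L\sqrt{n\iota'}\\
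&=\sqrt{(H+1)n\iota'}\,\Big(c\sqrt{H^3}-L\sqrt{H+1}\Big)\overset{②}{\ge}0.
\end{aligned}
$$

Step ① is the inequality of arithmetic and geometric means. Step ② uses $c\ge1$ and $L^2(H+1)=(H-1)(H^2-1)\le H^3$. ∎

Taking $\varepsilon$ to be the gap $\Delta$ bounds the regret.

*Proof of Theorem 1.* Assume $\mathcal E$. The agent acts optimally after the first step, so episode $k$ contributes $V_1^*(x_1^k)-Q_1^*(x_1^k,a_1^k)$ to the regret. By Lemma 4.2, $Q\ge Q^*$ at the start of every episode. The greedy action therefore satisfies

$$
Q_1(x_1^k,a_1^k)\ge V_1^*(x_1^k). \tag{5}
$$

If the episode is not a visit, the entry in (5) is exact, so the episode contributes $0$. Each visit contributes $\Delta$.

If there are no visits, we are done. Otherwise, let there be $t+1\le K$ of them. At visit $i+1$, inequality (5) reads $e_i\ge\Delta$, and this holds for $0\le i\le t$. So the left side of (4) is nonnegative for $s=0$ and $\varepsilon=\Delta$. The right side is then nonnegative too, which gives

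$$
t\Delta\le\sum_{i=1}^t(\xi_i+b_i)\overset{①}{\le}L\sqrt{t\iota'}+2c\sqrt{H^3t\iota'}\le(2c+1)\sqrt{H^3t\iota'}. \tag{6}
$$

Step ① uses (3) and $\sum_{i=1}^t i^{-1/2}\le2\sqrt t$. Since $\Delta\le H$ and $Ht\le T$,

$$
\mathrm{Regret}(K)=\Delta+t\Delta\le H+(2c+1)\sqrt{H^2T\iota'}.\qquad∎
$$

## 5 The Gridworld Example

We report no new experiments, but the proof also applies to the one in [9], which uses the smaller constant $c=0.1$. When transitions are deterministic, every $\xi_i$ is zero. We may then take $L=0$ in Section 4, and the argument holds with certainty for every $c>0$.

That experiment uses a corridor of three states with $H=3$. A step earns reward $1$ exactly when it ends in the rightmost state. The learned entry is the action "left" in the leftmost state, so $V_1^*(\bar x)=2$, $\mu=1$ and $\Delta=1$.

With $L=0$, the middle bound in (6) gives $t\le108\,c^2\iota'$. For the parameters $c=0.1$, $K=500$ and $p=0.05$, this is $t\le1.08\log(10^4)<10$. The total regret over the $500$ episodes is therefore at most $10$ in every run.

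## 6 Discussion and Future Work

The $O(\sqrt{H^2T\iota'})$ bound of [9] follows from Hoeffding's inequality and two uses of identity (4). The first inequality in (6) also explains the size of the bound: apart from one visit, the regret is at most the sum of the bonuses and the noise.

The same inequality gives a gap-dependent bound. On $\mathcal E$, the regret is zero if $\Delta=0$. If $\Delta>0$, solving (6) for $t$ yields

$$
\mathrm{Regret}(K)\le\Delta+\frac{(2c+1)^2H^3\iota'}{\Delta}.
$$

This is a one-entry counterpart of the logarithmic regret proved by Yang, Yang and Du [10] for the algorithm without transfer.

Two questions are left open by this argument.

1. **Unknown entries at later steps.** The update targets would then contain the errors of other learned entries. It would be interesting to know whether summing (4) across steps recovers the full theorem of [3] without weights.
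2. **Approximately optimal initialization.** Our proof uses the exactness of the fixed entries both to center $\xi_i$ and to confine the regret to visits. An inexact table would add bias in both places, and its effect remains to be quantified.

## References

[1] P. Auer, N. Cesa-Bianchi and P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning* 47 (2002), 235–256.

[2] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58 (1963), 13–30.

[3] C. Jin, Z. Allen-Zhu, S. Bubeck and M. I. Jordan. Is Q-learning provably efficient? *NeurIPS*, 2018. arXiv:1807.03765.

[4] D. V. Lindley. The theory of queues with a single server. *Proceedings of the Cambridge Philosophical Society* 48 (1952), 277–289.

[5] R. M. Loynes. The stability of a queue with non-independent inter-arrival and service times. *Proceedings of the Cambridge Philosophical Society* 58 (1962), 497–520.

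[6] B. T. Polyak and A. B. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM Journal on Control and Optimization* 30 (1992), 838–855.

[7] K. Rastogi, J. Lee, F. Harel-Canada and A. Joglekar. Is Q-learning provably efficient? An extended analysis. arXiv:2009.10396, 2020.

[8] A. Slivkins. Introduction to multi-armed bandits. *Foundations and Trends in Machine Learning* 12 (2019). arXiv:1904.07272.

[9] V. Tkachuk, S. Ganapathi Subramanian and M. E. Taylor. The effect of Q-function reuse on the total regret of tabular, model-free, reinforcement learning. arXiv:2103.04416, 2021.

[10] K. Yang, L. F. Yang and S. S. Du. Q-learning with logarithmic regret. *AISTATS*, 2021. arXiv:2006.09118.
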